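\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\H{\mathbb{H}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\tO{\tilde{\mathcal{O}}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cl}{cl}
\newcommand{\shellAlg}{\emph{Spherical-Shell-HyperbolicNN}}
\newcommand{\multiAlg}{\emph{Multiscale-Shell-HyperbolicNN}}

\title{Tight Bounds for Hyperbolic Nearest Neighbor Search\\ with Oblivious Shards and Approximate Euclidean Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Charikar search hyperbolic data by splitting the Poincar\'e ball into spherical shells and calling an approximate Euclidean nearest neighbor oracle on each shell. For data within hyperbolic radius $R$, this takes $O(R)$ calls. We determine how far this can be improved by any scheme that assigns points to Euclidean indexes independently of the rest of the data, keeps them in Poincar\'e coordinates, and reads them only through worst-case $(1+\eps)$-approximate oracles. Fix $\eps\le 1/2$, a target ratio $c>1+\eps$, a number $s$ of copies per point, and a success probability above $s/(s+1)$. In dimension at least $\ln R$, we prove that $\Theta(R^{1/s})$ calls are necessary and sufficient. Shells are therefore optimal with one copy, and a second copy reduces the cost to $\Theta(\sqrt R)$. The lower bound holds for shards of any shape and for adaptive randomized algorithms. We also show that a single index in dimension $d$ requires $\exp(\Omega(dR))$ calls once $R$ exceeds a constant multiple of $\ln d$.
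\end{abstract}

\section{Introduction}
We study how many calls to an approximate Euclidean nearest neighbor oracle it takes to find an approximate nearest neighbor in hyperbolic space. Hyperbolic embeddings are a standard way to represent hierarchies \cite{NK17}, while most search systems are built for Euclidean distance. It is therefore useful to know the cost of using such a system as a black box.

Wu and Charikar \cite{WC20} introduced this approach. Suppose that the data and the query lie within hyperbolic distance $R$ of the origin of the Poincar\'e ball. With an \emph{exact} Euclidean oracle, their binary search reaches any fixed approximation ratio in $O(\log\log R)$ calls. They show that both of their recentering algorithms can fail badly with a $(1+\eps)$-\emph{approximate} oracle. Their remedy, \shellAlg, shards the data by norm and builds one index per shell. For a width parameter $w>1$, it achieves ratio $\sqrt w(1+\eps)$ with $O(1+R/\ln w)$ calls. Their randomized variant replaces most of these by calls to a decision oracle, but may still visit every shell.

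This leaves a doubly exponential gap between exact and approximate oracles. Their counterexamples concern two particular algorithms. They do not exclude a better search strategy, shards that also depend on direction, or gains from storing a point more than once.

We settle these questions for all sharding rules that are chosen before seeing the data. For fixed approximation parameters, $d\ge\ln R$, and success probability above $s/(s+1)$, the optimal number of calls with $s$ copies per point is $\Theta(R^{1/s})$. The lower bound allows infinitely many shards of arbitrary shape and adaptive calls at arbitrary points. It even allows a different hyperbolic isometry to be applied to the data for every call. The matching algorithm is deterministic and nonadaptive.

\section{Related Work}
The closest work is \cite{WC20}, whose oracle definition, shells and recentering we use. To our knowledge, no lower bound against all algorithms in their framework was known. Other approaches build data structures directly for hyperbolic space. These include decompositions and quadtrees for bounded dimension \cite{KL06,KW23,PV24}, search graphs \cite{PBB22,XC26}, and locality sensitive hashing \cite{DGL26}. The hashing lower bound in \cite{DGL26} is inherited from Euclidean space at small scales. Our bound comes from large scales and holds even in the plane.

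Trade-offs between redundancy and access cost are the subject of indexability theory \cite{HKM02}, and our second moment argument is in the spirit of the overlap counting used there. Keeping a few layers of geometrically increasing width is a classical idea in range searching \cite{BM80}. Replicating points across black box indexes is also used for search with window filters \cite{ELY24}. Black and So \cite{BS26} prove exponential lower bounds for recovering a point set from an exact Euclidean oracle. Like them, we compare the algorithm with a run in which only decoys are returned. Hamilton and Moitra \cite{HM21} use an inexact oracle and exponential volume growth to obtain lower bounds for optimization in the hyperbolic plane.

\section{Problem formulation and approach overview}
A finite dataset $\D$ and a query $q$ lie in the Poincar\'e ball $\H_d$, $d\ge2$, within hyperbolic distance $R\ge2$ of the origin. Let $p^*$ be a nearest neighbor of $q$ and let $r^*=d_H(q,p^*)$. The goal is to return $p\in\D$ with $d_H(q,p)\le c\,r^*$.

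\subsection{Preliminaries}
Write $\rad(p)=d_H(0,p)$ and $\omega(p)=1-\|p\|^2=\cosh^{-2}(\rad(p)/2)$. Then
\begin{equation}\label{eq:ball}
\sinh\frac{d_H(p,p')}{2}=\frac{\|p-p'\|}{\sqrt{\omega(p)\omega(p')}},
\qquad
\Big|\ln\frac{\omega(p)}{\omega(p')}\Big|\le|\rad(p)-\rad(p')|\le d_H(p,p').
\end{equation}
Every closed hyperbolic ball $\B_H(v,r)$ is a closed Euclidean ball $\B_E(z,\varrho)$.

The lower bounds are easier to describe in the upper half-space model. For $x\in\R^{d-1}$, let $[x,h]$ denote the point $(x,e^{-h})$. We call $x$ its \emph{column} and $h$ its \emph{depth}, and we identify $[0,0]$ with the origin of the ball. Then
\begin{equation}\label{eq:half}
2\cosh d_H([x,h],[x',h'])=e^{h+h'}\|x-x'\|^2+2\cosh(h-h').
\end{equation}
Every isometry from the half-space onto the ball extends to a M\"obius map of $\R^d\cup\{\infty\}$. See \cite{Bea83} for these facts.

\subsection{Overall approach}
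\begin{definition}[Approximate Euclidean oracle $\tO$]
Given $z\in\R^d$ and a finite set $A$, the oracle returns some $p\in A$ with $\|p-z\|\le(1+\eps)\min_{p'\in A}\|p'-z\|$, or reports that $A$ is empty.
\end{definition}

\begin{definition}[Sharding scheme]
A scheme uses a random seed, independent of $\D$, to choose a countable family of Borel subsets of $\H_d$, called \emph{shards}. The query algorithm knows $q$ and the seed. Its only access to $\D$ is through adaptive \emph{calls} $\tO(z,\D\cap S)$, for shards $S$ and points $z\in\R^d$ of its choice. The scheme has
\begin{itemize}
\item \emph{replication} $s$ if every point of $\H_d$ lies in at most $s$ shards in expectation;
\item \emph{cost} $t\ge1$ if it always makes at most $t$ calls;
\item \emph{ratio} $c$ and \emph{success probability} $\sigma$ if, for every $\D$, $q$ and choice of valid oracles for the indexes, it returns a $c$-approximate nearest neighbor with probability at least $\sigma$.
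\end{itemize}
\end{definition}

All rules are assumed measurable. In the lower bounds, a call may also name an isometry $\varphi$ of $\H_d$ and use an index built on $\varphi(\D\cap S)$, at no extra charge. One call simulates the decision oracle of \cite{WC20}, so calls to that oracle are covered as well.

\emph{Our upper bound uses the fact that a shell of width $W$ causes an additive error of only about $W$.} Distant neighbors can therefore be found in thick shells, and thin shells are needed only near the query.

\emph{Our lower bound uses the fact that a point is hidden from the oracle by any deeper point of the same shard in the same column.} To be found at distance about $r$, a point needs a copy within depth about $\delta r$ of the bottom of its shard, where $c=1+\delta$. On the other hand, copies much closer than $r/t$ to the bottom are too thinly spread to be reached with $t$ calls. Each copy thus serves only a range of distances whose endpoints have ratio about $\delta t$.

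Our main contributions are:
\begin{itemize}
\item \multiAlg, which achieves the ratio $\sqrt w(1+\eps)$ of \shellAlg\ with $s$ copies and $O(s+sR^{1/s}/\ln w)$ calls (Theorem~\ref{thm:alg}).
\item A lower bound of $\Omega(\delta^{-1}(R/\rho)^{1/s})$ calls, where $\rho=\ln(1/\eps)+(\ln R)/d$. It holds for fixed $s$ and $\sigma>s/(s+1)$, whenever $\eps\le\min\{\delta,1/2\}$ and $R/\rho$ is large enough (Theorem~\ref{thm:main}). Corollary~\ref{cor:tight} gives ranges in which its dependence on $R$, $d$, $\delta$ and $\eps$ is tight.
\item A lower bound of $\exp(\Omega(dR/(cB)))$ calls for schemes with $B$ shards and any replication, for $\sigma\ge2/3$, the same $\eps$ and $\delta$, and sufficiently large $R$ (Theorem~\ref{thm:few}).
\end{itemize}

\section{Multiscale shells}
A \emph{layer of width $W$} is the partition of $\H_d$ into the shells $\{p: iW\le\rad(p)<(i+1)W\}$, $i\ge0$. Given an integer $s\ge1$ and parameters $\delta>0$ and $2\le r_0\le R$, set
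\[
\lambda=(2R/r_0)^{1/s},\qquad r_j=r_0\lambda^j,\qquad W_j=\delta r_{j-1}/2 .
\]
We store the data in $s$ layers, of widths $W_1,\dots,W_s$.

\begin{algorithm}[ht]
\caption{\multiAlg}\label{alg:multi}
\begin{algorithmic}[1]
\REQUIRE query $q$, oracle $\tO$, layers of widths $W_1,\dots,W_s$
\FOR{$j=1,\dots,s$}
\FORALL{shells $S$ of layer $j$ that meet $\{p:|\rad(p)-\rad(q)|\le r_j\}$}
\STATE record $\tO(q,\D\cap S)$
\ENDFOR
\ENDFOR
\STATE \textbf{Return} the recorded point closest to $q$ in hyperbolic distance
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:multi} makes at most $s(4\lambda/\delta+2)$ calls. Its ratio is at most $1+\eps+\delta/2$ if $r^*\ge r_0$, and at most $(1+\eps)e^{\delta r_0/4}$ if $r^*\le r_0$. In particular, with $r_0=2$ and $\delta=\ln w$, it has ratio $\sqrt w(1+\eps)$ and cost $s(4R^{1/s}/\ln w+2)$.
\end{theorem}

\begin{proof}
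Layer $j$ receives at most $2r_j/W_j+2=4\lambda/\delta+2$ calls.

Suppose that we call a shell of width $W$ containing $p^*$ and receive $p$. Let $\kappa=(1+\eps)e^{W/2}$. By \eqref{eq:ball}, $\sinh(d_H(q,p)/2)\le\kappa\sinh(r^*/2)$. For $x\ge0$, both $\sinh(\kappa x)$ and $\sinh(x+\ln\kappa)$ are at least $\kappa\sinh x$. Therefore
\[
d_H(q,p)\le\min\{\kappa r^*,\ r^*+W+2\eps\}.
\]
The first of these bounds is essentially Theorem 3 of \cite{WC20}.

Note that $r^*\le 2R=r_s$. If $r_{j-1}\le r^*\le r_j$, we call the shell of layer $j$ that contains $p^*$. The second bound and $r^*\ge2$ give ratio $1+\eps+\delta/2$. If $r^*\le r_0$, we apply the first bound to layer 1. For $r_0=2$, both ratios are at most $(1+\eps)e^{\delta/2}$.
\end{proof}

Short distances can be handled by recentering. This permits a larger $r_0$ and saves a logarithmic factor. The proof is in Appendix~\ref{app:refine}.

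\begin{theorem}\label{thm:refine}
Let $0<\delta\le1$ and $\eps\le\delta/6$. There are deterministic schemes with replication $s$ and ratio $1+\delta$ whose costs are:
\begin{enumerate}
\item $O\big(\delta^{-1}(s(R/\Lambda)^{1/s}+\Lambda)\big)$, where $\Lambda=\ln(\delta/\eps)$, provided that $R\ge\Lambda$;
\item $O\big((R/(1+(\ln R)/d))^{1/s}\big)$, with a constant depending only on $s$ and $\delta$.
\end{enumerate}
\end{theorem}

\section{Lower bounds for arbitrary shards}
Throughout this section, $0<\eps\le1/2$, $\delta\ge\eps$ and $c=1+\delta$. We first show that a call can separate two points of a column only if it is aimed close to that column.

\begin{lemma}\label{lem:hide}
Every call determines two \emph{foci} in $\R^{d-1}$ with the following property. Let $v=[x,h]$ and $v'=[x,h']$ with $h'>h$, and suppose that $x$ is at distance at least $3e^{-h}/\eps$ from both foci. Then, in the coordinates used by the call, $v'$ is at most $1+\eps$ times as far from the call's point $z$ as $v$ is.
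\end{lemma}

\begin{proof}
Let $\psi$ be the M\"obius map from the half-space to the coordinates of the call. Put $a=\psi^{-1}(\infty)$ and $b=\psi^{-1}(z)$. The point $a$ is finite, so $\psi$ is an inversion centered at $a$ followed by a similarity. Hence $\|\psi(v)-z\|$ is a constant multiple of
\[
f(v)=\|v-b\|/\|v-a\|,
\]
where the numerator is replaced by 1 if $b=\infty$. The foci are the projections of $a$ and $b$ to $\R^{d-1}$, and the second is arbitrary if $b=\infty$. Since $\|v-v'\|\le e^{-h}$,
\[
\frac{f(v')}{f(v)}\le\Big(1+\frac{\|v-v'\|}{\|v-b\|}\Big)\Big(1+\frac{\|v-v'\|}{\|v'-a\|}\Big)\le(1+\eps/3)^2\le1+\eps .\qedhere
\]
\end{proof}

\subsection{Hard instances at one scale}
Let $H=\lfloor R/4\rfloor$, $0<\eta\le1/20$ and $\beta=1+3\eta$. Take positive integers $k$, $r$, $M$ and $1/\tau$ such that
\begin{equation}\label{eq:cond}
k\le d-1,\qquad ke^{-H/2}\le\eta,\qquad 4\ln(6/\eps)\le r\le\eta H .
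\end{equation}
We use columns in a fixed subspace $\R^k\subseteq\R^{d-1}$ and depths in $L=\tau\mathbb Z\cap(H,(2+\eta)H]$. Note that $H/\tau\le|L|\le(1+\eta)H/\tau$. The instance at scale $r$ is drawn as follows, independently of the seed.
\begin{enumerate}
\item The query is $q=[x_q,h_q]$, where $x_q$ is uniform in the unit ball of $\R^k$ and $h_q$ is uniform in $[H,2H]$.
\item Draw $M$ \emph{candidates} $p_i=[x_i,h_i]$, independently given $q$. The depth $h_i$ is uniform among the $r/\tau$ multiples of $\tau$ in $(h_q,h_q+r]$. The column is
\[
x_i=x_q+X_iu_i,\qquad X_i=e^{\,r-(h_q+h_i)/2},
\]
where $u_i$ is an independent uniform unit vector in $\R^k$.
\item The \emph{decoys} are all points $[x_i,h]$ with $1\le i\le M$, $h\in L$ and $h\ge h_i+3\delta r$.
\item Choose $I$ uniformly from $\{1,\dots,M\}$. The dataset consists of the decoys and the single \emph{target} $p_I$.
\end{enumerate}
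By construction,
\begin{equation}\label{eq:X}
e^{r/2-h_q}\le X_i\le e^{r-h_q}\le\eta/k .
\end{equation}
Two candidates are \emph{close} if $\|x_i-x_j\|\le e^{r/4-h_q}$. Let $G$ be the event that no two candidates are close.

\begin{lemma}\label{lem:basic}
The query and the data lie within distance $R$ of the origin. The target is the only $c$-approximate nearest neighbor of $q$. Moreover, $\Pr[\neg G]\le M^2(e^{-kr/4}+\tau)$.
\end{lemma}

\begin{proof}
All columns have norm at most 2 and all depths lie in $[0,3H]$. By \eqref{eq:half}, distances to the origin are at most $3H+\ln6\le R$. Also by \eqref{eq:half},
\[
2\cosh d_H(q,[x_i,h])=e^{2r+h-h_i}+2\cosh(h-h_q).
\]
For $h=h_i$ this is at most $e^{2r}+2e^r$, so $d_H(q,p_i)\le2r+2e^{-r}\le2r+\eps$. For a decoy it is at least $e^{2r+3\delta r}+2$, so the distance exceeds $2r+3\delta r\ge(1+\delta)(2r+\eps)$.

Let $\alpha=e^{-r/4}$. If $p_i$ and $p_j$ are close, then \eqref{eq:X} gives
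\[
(X_i-X_j)^2+X_iX_j\|u_i-u_j\|^2=\|x_i-x_j\|^2\le\alpha^2\min\{X_i,X_j\}^2 .
\]
Hence $|h_i-h_j|\le2\alpha$ and $\|u_i-u_j\|\le\alpha$. These two events are independent. The first has probability at most $(4\alpha+\tau)/r\le\alpha+\tau$.

The second has probability at most $\alpha^{k-1}$. This is trivial for $k=1$. For $k\ge2$, the event is a cap of angular radius $\theta\le\pi/2$ with $\sin\theta\le\alpha$. The substitution $\sin\phi=\sin\theta\sin\phi'$ gives $\int_0^\theta\sin^{k-2}\phi\,d\phi\le\sin^{k-1}\theta\int_0^{\pi/2}\sin^{k-2}\phi'\,d\phi'$, as required. A union bound over pairs finishes the proof.
\end{proof}

Let $\nu$ be the distribution of $[x,h]$, where $x$ is uniform in the ball of radius $1+\eta/k$ in $\R^k$ and $h$ is independent and uniform in $L$. \emph{This distribution does not depend on $r$}, which will let us compare different scales.

The candidates lie on a surface that meets each column at most once, so a single thin shard could contain all of them. The next lemma shows that a shard fixed in advance rarely does this well. Given one candidate and the column of a second, the depth of the second is still spread out.

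\begin{lemma}\label{lem:spread}
Let $A\subseteq\R^k\times L$ be a Borel set. Then $\Pr[p_1\in A]\le\beta\nu(A)$. If $A$ has at most $K$ points in each column, then
\[
\Pr[p_1\in A,\ p_2\in A,\ p_1\text{ and }p_2\text{ are not close}]\le\beta\nu(A)\cdot4K\tau/r .
\]
\end{lemma}

\begin{proof}
Consider a second experiment, with law $\Pr^*$. Draw $p_1$ from $\nu$, then $h_q$ uniformly from $[h_1-r,h_1)$ and $u_1$ uniformly. Set $x_q=x_1-X_1u_1$, and draw $p_2$ given $q$ as before.

For fixed $h_q,h_1,u_1$, the map $x_q\mapsto x_1$ is a translation. By \eqref{eq:X}, it sends the unit ball into the ball of radius $1+\eta/k$. The density of $(h_q,h_1)$ is $\tau/(Hr)$ in the original experiment and $1/(|L|r)$ in the second. The original law therefore has density at most
\[
(1+\eta/k)^k\,\tau|L|/H\le e^\eta(1+\eta)\le\beta
\]
with respect to $\Pr^*$. This proves the first claim.

For the second claim, work under $\Pr^*$ and condition on $p_1$. We have
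\[
x_2-x_1=e^{\,r-h_q/2}\big(e^{-h_2/2}u_2-e^{-h_1/2}u_1\big).
\]
When this is nonzero, write it as $e^\ell v$ with $\|v\|=1$. The law of $(u_1,u_2)$ is invariant under simultaneous orthogonal maps, so $v$ is uniform and independent of $(\ell,h_2)$.

Given $u_1,u_2$, the pair $(h_q,h_2)$ has density at most $\tau/r^2$ with respect to Lebesgue measure times counting measure. For fixed $h_2,u_1,u_2$, the variable $\ell$ equals $-h_q/2$ plus a constant. So $(\ell,h_2)$ has density at most $2\tau/r^2$.

If the candidates are not close, then $e^{r/4-h_q}<e^\ell\le2e^{r-h_q}$. Hence $\ell$ lies in $J=(r/4-h_1,\ 2r+\ln2-h_1]$, an interval of length at most $2r$ that depends only on $p_1$. The conditional probability that $p_2\in A$ and the candidates are not close is thus at most
\[
\E_v\int_J\ \sum_{h_2\in L}\mathbf 1\big\{[x_1+e^\ell v,h_2]\in A\big\}\,\frac{2\tau}{r^2}\,d\ell\le\frac{4K\tau}{r}.\qedhere
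\]
\end{proof}

For a shard $S$ and a point $p=[x,h]\in S$ with $x\in\R^k$ and $h\in L$, define the \emph{clearance}
\[
\cl_S(p)=\max\{h'-h:\ h'\in L,\ [x,h']\in S\}.
\]
Let $S^{<g}$ be the set of such points with clearance less than $g$. It has at most $g/\tau+1$ points in each column. Define
\[
\Gamma(g,g')=\E\sum_S\nu\big(S^{<g'}\setminus S^{<g}\big),
\]
where the expectation is over the seed. This is the expected number of copies of a $\nu$-random point whose clearance lies in $[g,g')$. The values of $\Gamma$ on disjoint intervals sum to at most $s$.

\begin{lemma}\label{lem:scale}
Assume \eqref{eq:cond}. Every scheme with ratio $c$, replication $s$, cost $t$ and success probability $\sigma$ satisfies, for $\tau\le g\le3\delta r$,
\[
\sigma\le\beta\,\Gamma(g,3\delta r)+M^2(e^{-kr/4}+\tau)+\frac{3t}{M}+\sqrt{\frac{2st}{M}+\frac{16stg}{r}} .
\]
For $g=0$, the inequality holds without the last term.
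\end{lemma}

\begin{proof}
The \emph{reference answer} to a call is the decoy in the shard that is nearest in the call's coordinates, with a fixed rule for ties. It is ``empty'' if the shard has no decoy. Our oracle returns the reference answer whenever this is valid for $\D$. Otherwise the target is the exact nearest point in the shard, and the oracle returns it. This is a valid oracle, so the scheme succeeds with probability at least $\sigma$.

Fix the seed, the query and the candidates, and suppose that $G$ holds. The \emph{reference run} gives the algorithm the reference answer to each of its at most $t$ calls. This run does not depend on $I$. Call an index $i$ \emph{exceptional} if the reference run outputs $p_i$, or if one of its calls has a focus at distance less than $\frac12e^{r/4-h_q}$ from $x_i$. Since $G$ holds, at most $2t+1\le3t$ indices are exceptional.

Suppose that the real run succeeds and $I$ is not exceptional. Then the real run must depart from the reference run. Let $S$ be the shard in the first call with a different answer, so that $p_I\in S$. If $\cl_S(p_I)\ge3\delta r$, then $S$ contains a decoy deeper than $p_I$ in the same column. By \eqref{eq:cond}, $\frac12e^{r/4-h_q}\ge3e^{-h_I}/\eps$. Lemma~\ref{lem:hide} then shows that the reference answer is valid, a contradiction. Hence $\cl_S(p_I)<3\delta r$.

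Success therefore requires one of four events:
\begin{enumerate}
\item the target has a copy with clearance in $[g,3\delta r)$;
\item $G$ fails;
\item $G$ holds and $I$ is exceptional;
\item $G$ holds and $p_I\in S^{<g}$ for some shard $S$ called in the reference run.
\end{enumerate}
By Lemmas~\ref{lem:spread} and~\ref{lem:basic} and the count above, the first three terms of the inequality bound the probabilities of the first three events. The fourth event is impossible if $g=0$.

For $g\ge\tau$, let $N_S$ be the number of indices $i$ with $p_i\in S^{<g}$. Lemma~\ref{lem:spread}, applied for each seed with $K=2g/\tau$, gives
\[
\E\Big[\mathbf 1_G\sum_SN_S^2\Big]\le M\beta s+M^2\beta s\cdot\frac{8g}{r}.
\]
However the $t$ called shards are chosen, their values of $N_S$ sum to at most $(t\sum_SN_S^2)^{1/2}$, by Cauchy--Schwarz. Since $I$ is uniform and independent of the reference run, the fourth event has probability at most $M^{-1}\big(t\,\E[\mathbf 1_G\sum_SN_S^2]\big)^{1/2}$. As $\beta\le2$, this is at most the last term.
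\end{proof}

\subsection{Replication versus number of calls}
We now apply Lemma~\ref{lem:scale} at $m+1$ scales that require different copies.

\begin{theorem}\label{thm:main}
Let $m\ge1$ be an integer, $0<\sigma\le1$ and $s<(m+1)\sigma$. There is a constant $C$, bounded by a polynomial in $m$ and $1/((m+1)\sigma-s)$, with the following property. Let $d\ge2$, $0<\eps\le1/2$ and $\delta\ge\eps$, and put
\[
\rho=\ln(1/\eps)+(\ln R)/d .
\]
If $R\ge C\rho$, then every scheme with ratio $1+\delta$, replication $s$ and success probability $\sigma$ has cost
\[
t\ge\frac1{C\delta}\Big(\frac R\rho\Big)^{1/m}.
\]
\end{theorem}

\begin{proof}
We may assume $t\le R/\eps$, since otherwise the bound holds for any $C\ge2$. Set
\begin{gather*}
\eta=\min\Big\{\frac1{20},\frac{(m+1)\sigma-s}{9(m+1)}\Big\},\qquad k=\min\{d-1,\lceil\ln R\rceil\},\qquad M=\Big\lceil\frac{4(m+1)t}{\eta^2}\Big\rceil,\\
\frac1\tau=\Big\lceil\frac{2M^2}\eta+\frac1\delta\Big\rceil,\qquad
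r_0=\Big\lceil\max\Big\{4\ln\frac6\eps,\ \frac4k\ln\frac{2M^2}\eta\Big\}\Big\rceil,\qquad
\lambda=\Big\lceil\frac{96(m+1)\delta t}{\eta^2}\Big\rceil .
\end{gather*}
Since $t\le R/\eps$ and $(\ln R)/k\le1+2(\ln R)/d$, we have $r_0\le C_1\rho$ for some $1\le C_1=O(\ln((m+1)/\eta))$. Choose $C$ large enough that $R\ge C\rho$ implies $H\ge R/8$, $ke^{-H/2}\le\eta$ and $\eta R\ge8C_1\rho$.

For $0\le j\le m$, let $r_j=r_0\lambda^j$ and $g_j=3\delta r_j$. Let $g_{-1}=0$. Suppose that $r_m\le\eta H$. Then Lemma~\ref{lem:scale} applies with $r=r_j$ and $g=g_{j-1}$ for every $j$, with the same $L$, $\nu$ and $\Gamma$. Our choices make each of its three error terms at most $\eta$. For the last term, this uses $s\le m+1$ and $g_{j-1}/r_j=3\delta/\lambda$ for $j\ge1$. Therefore
\begin{equation}\label{eq:window}
\sigma\le\beta\,\Gamma(g_{j-1},g_j)+3\eta\qquad(0\le j\le m).
\end{equation}
The intervals $[g_{j-1},g_j)$ are disjoint, so summing gives
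\[
(m+1)\sigma\le(1+3\eta)s+3\eta(m+1)\le s+6\eta(m+1).
\]
This contradicts the choice of $\eta$.

Hence $\lambda^m>\eta H/r_0\ge\eta R/(8C_1\rho)\ge1$. In particular $\lambda\ge2$, and so
\[
\frac{96(m+1)\delta t}{\eta^2}\ge\frac\lambda2\ge\frac\eta{16C_1}\Big(\frac R\rho\Big)^{1/m}.\qedhere
\]
\end{proof}

The hard datasets have at most $M|L|+1$ points, which is polynomial in $C$, $R$ and $1/\eps$. Appendix~\ref{app:empty} shows that the bound does not come from ignorance of which shards are empty.

\begin{corollary}\label{cor:tight}
Fix an integer $s\ge1$ and $\sigma\in(s/(s+1),1]$. Let $T$ be the least cost of a scheme with ratio $1+\delta$, replication $s$ and success probability $\sigma$.
\begin{enumerate}
\item Fix $\eps\le1/2$ and $\delta>\eps$. As $R\to\infty$, uniformly over $d\ge\ln R$,
\[T=\Theta(R^{1/s}).\]
\item Fix $\delta\le1$ and $\eps\le\delta/6$. As $R\to\infty$, uniformly over all $d\ge2$,
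\[T=\Theta\Big(\Big(\frac R{1+(\ln R)/d}\Big)^{1/s}\Big).\]
\item Let $\delta\le1$, $\eps\le\delta^2/6$, $d\ge\ln R$ and $R\ge C\ln^{s+1}(1/\eps)$. Then
\[T=\Theta\Big(\frac1\delta\Big(\frac R{\ln(1/\eps)}\Big)^{1/s}\Big),\]
where $C$ and the implied constants depend only on $s$ and $\sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:main} with $m=s$. The first upper bound is Theorem~\ref{thm:alg} with $\sqrt w(1+\eps)=1+\delta$. The other two follow from Theorem~\ref{thm:refine}. In the third case, $\frac12\ln(1/\eps)\le\Lambda\le\ln(1/\eps)$ and $\Lambda\le(R/\Lambda)^{1/s}$.
\end{proof}

For $s=1$, the first part says that \shellAlg\ makes the optimal number of calls up to a constant factor. The second part gives $\Theta(R/\log R)$ in any fixed dimension.

The condition on $\sigma$ is sharp. A scheme can build $m$ layers with probability $\sigma$ and store nothing otherwise. For general $s\ge\sigma$, the exponent in the first part is therefore exactly $1/\lfloor s/\sigma\rfloor$.

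The polynomial bound on $C$ also lets $s$ grow. For fixed $\sigma$, $\eps\le1/2$ and $\delta>\eps$, Theorem~\ref{thm:main} with $m=\lceil2s/\sigma\rceil$ shows that cost $(\log R)^{O(1)}$ requires $s=\Omega(\log R/\log\log R)$. By Theorem~\ref{thm:alg}, $O(\log R/\log\log R)$ copies suffice.

\subsection{Schemes with few shards}
Lemmas 4 and 5 of \cite{WC20} show that two algorithms fail when given a single approximate index. The next theorem shows that every algorithm making subexponentially many calls fails.

\begin{theorem}\label{thm:few}
There is an absolute constant $C$ such that the following holds. Let $0<\eps\le1/2$ and $c\ge1+\eps$, and suppose that $R\ge C(cB\ln(1/\eps)+\ln d)$. Every scheme with at most $B$ shards, ratio $c$ and success probability at least $2/3$ has cost $t\ge\exp(dR/(CcB))$.
\end{theorem}

\begin{proof}
Take $\eta=1/20$, $k=d-1$, $M=15t$ and $r=\lfloor H/(20cB)\rfloor$. For large $C$, condition \eqref{eq:cond} holds and $r\ge\max\{R/(320cB),\,16\ln30\}$. Each set $S^{<3\delta r}$ has at most $3\delta r/\tau+1$ points per column, so
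\[
\Gamma(0,3\delta r)\le B(3\delta r+\tau)/H\le3/20+B\tau/H .
\]
Apply Lemma~\ref{lem:scale} with $g=0$ and let $\tau\to0$. This gives
\[
2/3\le1.15\cdot0.15+225t^2e^{-kr/4}+1/5 .
\]
Therefore $t\ge e^{kr/8}/30\ge e^{kr/16}$, and $k\ge d/2$ completes the proof.
\end{proof}

\section{Conclusion}
We determined the trade-off between storage and oracle calls for hyperbolic search with oblivious shards. For fixed parameters and $d\ge\ln R$, spherical shells are optimal with one copy per point, and $s$ layers of shells are optimal with $s$ copies.

The bounds count calls rather than running time. Their constants are large, so they describe growth in $R$ rather than performance at the radii of current embeddings. When $\delta$ is close to $\eps$, our upper and lower bounds can differ by a factor of order $(\ln(1/\eps))^{1/s}$. The lower bounds do not cover data-dependent structures such as \cite{KW23}, or indexes built on other embeddings. Some restriction on the embedding is necessary, because $\sqrt{d_H}$ embeds isometrically into Hilbert space \cite{FH74}.

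\appendix
\section{Proof of Theorem~\ref{thm:refine}}\label{app:refine}
Assume $\delta\le1$ and $\eps\le\delta/6$. Let $r_\eps=\frac13\ln(\delta/(4\eps))$, and note that $r_\eps\ge1/8$. We first check that recentering works with an approximate oracle up to radius $r_\eps$.

\begin{lemma}\label{lem:recenter}
Let $r\le r_\eps$ and $\B_H(v,r)=\B_E(z,\varrho)$. If $A\subset\H_d$ is finite and meets this ball, then $p=\tO(z,A)$ satisfies $d_H(v,p)\le(1+\delta/2)r$.
\end{lemma}

\begin{proof}
By \eqref{eq:ball}, every point of the ball is within Euclidean distance $\sinh(r/2)e^{r/2}\omega(v)\le re^r\omega(v)/2$ of $v$. Hence $\varrho\le re^r\omega(v)/2$. Since $\|p-z\|\le(1+\eps)\varrho$, some point $b$ of the ball satisfies
\[
\|p-b\|\le\eps\varrho\le\xi\,\omega(b)/2,\qquad\text{where }\xi=\eps re^{2r}\le\eps e^{3r}\le1/4 .
\]
Then $\omega(p)\ge\omega(b)-2\|p-b\|\ge(1-\xi)\omega(b)$. By \eqref{eq:ball} again, $d_H(p,b)\le\xi/\sqrt{1-\xi}\le2\xi\le\delta r/2$.
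\end{proof}

Run Algorithm~\ref{alg:multi} with a parameter $r_0$ chosen below, and let $\hat r$ be the distance it achieves. If $r^*\ge r_0$, it already has ratio $1+\delta$. Otherwise $p^*$ lies in one of the at most $6/\delta$ shells of layer 1 that meet $\{p:|\rad(p)-\rad(q)|\le r_0\}$. We call these the \emph{near shells}. In this case $r^*\le\hat r\le e^{\delta r_0/3}r^*$ by Theorem~\ref{thm:alg}.

\paragraph{Short distances.} For each integer $0\le i\le2r_0$, let $r=\min\{r_\eps,\hat re^{-i\delta/5}\}$, and call every near shell at the Euclidean center of $\B_H(q,r)$. This takes $O(r_0/\delta)$ calls. If $r^*\le\min\{r_\eps,r_0\}$, one of these radii lies in $[r^*,e^{\delta/5}r^*]$. Lemma~\ref{lem:recenter} then gives ratio $(1+\delta/2)e^{\delta/5}\le1+\delta$.

\paragraph{Part 1.} If $r_\eps\le2$, then $\Lambda=\Theta(1)$. Theorem~\ref{thm:alg} with $r_0=2$ suffices, since $(1+\eps)e^{\delta/2}\le e^{2\delta/3}\le1+\delta$. Otherwise take $r_0=r_\eps=\Theta(\Lambda)$ and add the calls for short distances.

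\paragraph{Part 2.} Let $\mu=\delta/24$. If $(\ln R)/(4sd)<2+\ln(1/\mu)$, then Theorem~\ref{thm:alg} with $r_0=2$ again suffices. Otherwise take $r_0=(\ln R)/(4sd)$ and add the calls for short distances. It remains to handle $1/8\le r^*\le r_0$.

Choose a maximal $\mu$-separated subset of $\B_H(q,r_0)$. The volume of a ball of radius $r$ is proportional to $\int_0^r\sinh^{d-1}u\,du$, which lies between $r^d/d$ and $\sinh^d(r)/d$. So the subset has at most
\[
(e^{r_0+1}/\mu)^d\le e^{2r_0d}=R^{1/(2s)}
\]
points. For each of its points $v$, call every near shell at the Euclidean center of $\B_H(v,\mu)$. Some $v$ is within $\mu$ of $p^*$. By Lemma~\ref{lem:recenter}, one call returns a point within $3\mu\le\delta r^*$ of $p^*$.

For fixed $s$ and $\delta$, the total cost is $O((R/r_0)^{1/s}+r_0+R^{1/(2s)})$. Since $r_0\le\ln R$ and $r_0=\Theta(1+(\ln R)/d)$, this is the claimed bound. \qed

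\section{Knowing which shards are empty}\label{app:empty}
\begin{lemma}
Suppose that $\delta\le1$ and that there are at most $B\le e^{R/40}$ shards. Then Theorem~\ref{thm:main} remains true if the query algorithm is told which shards contain data.
\end{lemma}

\begin{proof}
Add $N=\lceil B/\eta\rceil$ further decoys, drawn from the unconditional law $\pi$ of $p_1$, independently of each other and of the instance. The probability that one of their columns is within $e^{-H/4}$ of $x_q$ is at most $Ne^{-kH/4}$, which is at most $\eta$ for large $C$. Otherwise, by \eqref{eq:half}, their distances to $q$ exceed $3H/2>2(2r+\eps)$. The target is then still the only correct answer.

Give the reference run the list of shards that contain decoys. This differs from the true list only if the target lies in a shard containing none of the added points. For every seed, this has probability at most $\sum_S\pi(S)(1-\pi(S))^N\le B/N\le\eta$.

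So \eqref{eq:window} holds with $5\eta$ in place of $3\eta$. Summing gives $(m+1)\sigma\le s+8\eta(m+1)$, which again contradicts the choice of $\eta$. The rest of the proof is unchanged.
\end{proof}

\end{document}
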